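# Local Latent Codes for Discrete Data in Dimension $n^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent codes of discrete objects are useful for search when similar objects receive nearby codes. We determine how many latent dimensions this takes in a variational autoencoder (VAE) with factorized location-scale proposals and unrestricted networks. The objects are strings of length $n$ over a fixed vocabulary, an edit replaces one token, and latent distance is measured in proposal bandwidths. For every data distribution, we construct a VAE with a lossless deterministic decoder, $O(n^{2/3})$ latent dimensions, and an evidence lower bound within $O(n^{2/3}\log n)$ of optimal. Outside a set of strings of probability $e^{-\Omega(n^{1/3})}$, tripling the bandwidths of a proposal covers the codes of all edits, and every point of the tripled box decodes to a string $O(1)$ edits away. The order $n^{2/3}$ is optimal whenever resampling a token changes the string with probability bounded away from zero. For such data, constant or isotropic bandwidths need $\Theta(n/\log n)$ dimensions.

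## 1 Introduction

A variational autoencoder (Kingma and Welling, 2014) turns a search over discrete objects into a search over continuous codes. In molecular design, one moves the code of a promising molecule and decodes the result (Gómez-Bombarelli et al., 2018), often inside a box-shaped trust region (Maus et al., 2022). The procedure relies on small edits of an object corresponding to small moves of its code.

Polykovskiy and Vetrov (2020) introduced the VAE with a deterministic decoder (DD-VAE) to obtain a better structured latent space. They showed that lossless deterministic decoding is incompatible with full support proposals, and used factorized proposals with bounded support. Each string then occupies a box, and distinct boxes have disjoint interiors. Losslessness alone does not arrange these boxes: any enumeration of the strings gives a lossless code on a line.

In this paper, we ask how large the latent space must be for the boxes of similar strings to be close and of similar size. With equal cubes, classical results on coin weighing give order $n/\log n$ for strings of length $n$. A VAE, however, also chooses a bandwidth for each coordinate of each string. We show that this freedom lowers the answer to $n^{2/3}$ once a vanishing fraction of strings may be exceptional.

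We prove three results:

- We bound the fraction of edits that a VAE with factorized location-scale proposals can keep local. The inequality is explicit and holds for every data distribution, prior and decoder.
- For every data distribution, we construct a lossless DD-VAE in dimension $O(n^{2/3})$ with a nearly optimal evidence lower bound (ELBO). Its encoder and decoder are both local around all but a vanishing fraction of strings.
- When tokens remain uncertain given their context, we find the least dimension, up to constants, that keeps most edits within $\kappa$ bandwidths, for $3\le\kappa\le e^{cn}$. It is $(n/\log\kappa)^{2/3}$ with free bandwidths and $n/\log(n\kappa)$ with constant or isotropic ones.

## 2 Local Latent Codes

We define locality in Section 2.1. Section 2.2 gives the lower bound, Section 2.3 gives the construction, and Section 2.4 combines them.

Let $V$ be a vocabulary of size $v\ge2$, and let $X\sim p(x)$ be a string in $V^n$. We write $\operatorname{dist}$ for Hamming distance and call $y$ an *edit* of $x$ if $\operatorname{dist}(x,y)=1$. Logarithms are natural unless marked otherwise. The proposal $q(z\mid x)$ on $\mathbb R^d$ is the law of

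$$Z_j=\mu_j(x)+\sigma_j(x)\epsilon_j,\qquad j=1,\dots,d,$$

where $\sigma_j(x)>0$ and the $\epsilon_j$ are independent with density $K$. We assume that $\mathbb E\epsilon_j^2\le1$ and that $K$ has finite differential entropy $\mathsf h(K)$, and we set

$$c_K=1+\tfrac12\log(2\pi)-\mathsf h(K)>0 .$$

The kernel is *bounded* if it is supported on $[-1,1]$. The assumptions cover the Gaussian kernel and all seven bounded kernels of Polykovskiy and Vetrov (2020).

For a decoder $p_\theta(x\mid z)$, the reconstruction loss is $\mathcal R=-\mathbb E\log p_\theta(X\mid Z)\ge H(X\mid Z)$. With prior $p(z)$, the ELBO satisfies

$$\mathcal L=-\mathcal R-\mathbb E\,\mathcal{KL}\big(q(z\mid X)\,\|\,p(z)\big)\le-H(X).$$

A deterministic decoder is *lossless* if $\mathcal R=0$. We place no capacity limit on the encoder or decoder. In particular, token-wise argmax decoding can implement any measurable map from codes to strings.

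### 2.1 Stretch of an edit

Let $B_x=\prod_j[\mu_j(x)-\sigma_j(x),\,\mu_j(x)+\sigma_j(x)]$, and let $\kappa B_x$ be its dilation by $\kappa$ about its center. The *stretch* of a pair is the least $\kappa$ such that $B_y\subseteq\kappa B_x$ and $B_x\subseteq\kappa B_y$:

$$\operatorname{str}(x,y)=\max_j\frac{|\mu_j(x)-\mu_j(y)|+\max\{\sigma_j(x),\sigma_j(y)\}}{\min\{\sigma_j(x),\sigma_j(y)\}}.\tag{1}$$

Rescaling the latent axes does not change it. Boxes with disjoint interiors have stretch at least $3$, and at stretch $3$ they touch.

To draw a random edit, sample $X\sim p$, choose a position $i$ uniformly, and resample $X_i$ from its conditional law given the remaining tokens $X_{-i}$. Call the result $Y$. The *edit rate* of the data is $\alpha(p)=\mathbb P(Y\ne X)$.

We say that an encoder has $m$ *bandwidth factors* if $\sigma_j(x)=\bar\sigma_j\gamma_{g(j)}(x)$ for positive constants $\bar\sigma_j$, positive functions $\gamma_1,\dots,\gamma_m$, and a map $g$ onto $\{1,\dots,m\}$. Every encoder has this form with $m=d$. Constant and isotropic bandwidths have $m=1$.

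### 2.2 Lower bound on the dimension

**Theorem 1.** *For every data distribution on $V^n$, every encoder with $m$ bandwidth factors, every decoder, and every $\kappa>1$,*

$$\mathbb P\big(Y\ne X,\ \operatorname{str}(X,Y)\le\kappa\big)\le\frac2n\Big[\mathcal R+d\big(6\sqrt m\,\log\kappa+\log d+c_K\big)\Big].\tag{2}$$

*Proof.* See Appendix A.

Suppose the edit rate is bounded below, $\mathcal R=o(n)$ and $d=o(n^{2/3})$. Then, for every fixed $\kappa$, only a vanishing fraction of random edits have stretch at most $\kappa$.

A direct volume comparison cannot show this, because bandwidths may change by a factor $\kappa^n$ along $n$ edits. The proof instead blurs both the location and the log-bandwidths, enough to hide a single edit while keeping most of the information about the string.

### 2.3 Construction of a local DD-VAE

**Theorem 2.** *Fix $v$ and a bounded kernel $K$, and let the prior be $\mathcal U[-1,1]^d$ or $\mathcal N(0,I)$. There is a constant $C$ with the following property. For every distribution $p$ on $V^n$ and every integer $1\le\ell\le n/C$, put $\kappa=2^{\ell+1}-1$. Then there is a lossless DD-VAE with*

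$$d\le C(n/\ell)^{2/3},\qquad \mathcal L\ge-H(X)-Cd\log(n\kappa),\tag{3}$$

*such that every $x$ outside a set of probability at most $\exp(-(n/\ell)^{1/3}/C)$ satisfies:*

*(a) every edit $y$ of $x$ has $\operatorname{str}(x,y)\le\kappa$;*

*(b) every $z\in\kappa B_x$ decodes to a string within Hamming distance $C\ell$ of $x$.*

*With Gaussian proposals and a Gaussian prior, the same $\mu$ and $\sigma$ and a suitable stochastic decoder satisfy (3), (a), and $\mathcal R\le Cd\log n$.*

*Proof.* See Appendix B.

For $\ell=1$ the stretch is $3$, the smallest value possible for disjoint boxes. For a nonexceptional $x$, the trust region $3B_x$ then contains every single-token improvement of $x$, whatever property is being optimized. Any property that is $1$-Lipschitz in Hamming distance varies by $O(1)$ over this region.

The idea of the construction is as follows. A latent coordinate stores an $h$-bit address of the cell containing $x$ in a random partition of $V^n$. Adjacent cells have unrelated addresses, so the encoder widens the proposal as $x$ approaches a cell boundary. With one doubling per edit, this needs a buffer of about $h$ edits. Our partitions carry about $\beta^2n$ bits and have buffers of width about $1/\beta$. Balancing $h\approx\beta^2n\approx1/\beta$ gives $n^{1/3}$ bits per coordinate, and hence $n^{2/3}$ coordinates.

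### 2.4 The least latent dimension

Call an encoder *$\kappa$-local* if $\mathbb P(\operatorname{str}(X,Y)\le\kappa\mid Y\ne X)\ge1/2$.

**Corollary 1.** *Fix $v$, $\alpha>0$, and a bounded or Gaussian kernel. Consider lossless DD-VAEs in the bounded case, and VAEs with $\mathcal R\le\alpha n/8$ in the Gaussian case. There is $c>0$ such that, for every $p$ with $\alpha(p)\ge\alpha$ and every $3\le\kappa\le e^{cn}$, the least dimension of a $\kappa$-local model is*

$$\Theta\Big(\big(n/\log\kappa\big)^{2/3}\Big).$$

*If the bandwidths must be constant or isotropic, it is $\Theta(n/\log(n\kappa))$. All constants depend only on $v$, $\alpha$ and $K$.*

*Proof.* See Appendix C.

The lower bound asks only for encoder locality on half of the edits. The construction with free bandwidths adds locality on almost all edits, a nearly optimal ELBO and, for bounded kernels, decoder locality. These extra requirements therefore cost only a constant factor in dimension.

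## 3 Related Work

One latent coordinate lets a flexible VAE memorize a finite dataset (Dai et al., 2017), and Rezende and Viola (2018) describe optima in which the proposals partition the latent space. For continuous data, Dai and Wipf (2019) and Zheng et al. (2023) relate the number of active coordinates to the dimension of the data manifold. Shen et al. (2020) showed that text autoencoders need not map similar sequences to nearby codes, and proposed denoising as a remedy. Ghosh et al. (2020) studied autoencoders without a learned encoder variance. Corollary 1 gives a task for which removing that variance has a polynomial cost.

For equal cubes, the closest results concern coin weighing and Mastermind (Erdős and Rényi, 1963; Chvátal, 1983) and the cubicity of the hypercube, which is $\Theta(n/\log n)$ (Chandran and Sivadasan, 2008). Our constant-bandwidth upper bound comes from this literature. Arbitrary boxes represent the hypercube as an intersection graph in dimension $O(\log n/\log\log n)$ (Kostochka, 1997; Chandran et al., 2015), but these representations do not control the relative sizes of adjacent boxes. We know of no earlier bound of order $n^{2/3}$ for the intermediate problem studied here.

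Several of our tools have earlier sources. The partitions are a form of the random-shift decomposition of Miller et al. (2013). The contrast between cutting probability $\beta$ and information $\beta^2n$ also underlies the constructions of Raz (2008) and Kindler et al. (2008). Using distance to a cell boundary as depth in a tree is a standard way to embed spaces in products of trees (Lang and Schlichenmaier, 2005). Random addresses are an instance of random binning (Cover, 1975). Blurring over scales is related to averaging along rays, the usual proof that trees have the property A of Yu (2000).

## 4 Examples

We illustrate the results analytically and report no experiments.

### 4.1 Synthetic data and Markov chains

The synthetic data of Polykovskiy and Vetrov (2020) consist of independent Bernoulli$(0.8)$ bits. At any length $n$, the edit rate is $0.32$, so Corollary 1 applies. For a lossless two-dimensional code with uniform proposals, (2) shows that at most a fraction $141/n$ of random edits attain stretch $3$.

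For a Markov chain whose initial and transition probabilities are at least $\delta$, every token has conditional probability at least $\delta^2$ given the others. Thus $\alpha(p)\ge\delta^2$, and the same dimension law holds.

### 4.2 Gaussian proposals

Let $J(x,y)$ be the sum of the two KL divergences between the Gaussian proposals of $x$ and $y$. In one coordinate, put $r=\sigma_{\max}/\sigma_{\min}$ and $u=|\Delta\mu|/\sigma_{\min}$. This coordinate has stretch $u+r$ and contributes $\frac12[r^2+r^{-2}-2+u^2(1+r^{-2})]$ to $J$. Hence

$$\tfrac14\operatorname{str}(x,y)^2-1\le J(x,y)\le d\operatorname{str}(x,y)^2 .$$

Take data as in Corollary 1, and the dimension $d=\Theta(n^{2/3})$ given by Theorem 2 with $\ell=1$. Free diagonal variances achieve $J=O(n^{2/3})$ on almost all edits. In the same dimension, every model with constant or isotropic variances and $\mathcal R\le\alpha n/8$ has $J\ge e^{\Omega(n^{1/3})}$ on at least half of the edits.

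## 5 Discussion

Input-dependent bandwidths let a coordinate hold many bits for most strings and give them up gradually near the places where its value must jump. Theorem 2 uses this mechanism, and Theorem 1 shows that no factorized location-scale encoder does better by more than a constant factor when the edit rate is bounded below.

The construction is an existence result. It uses exponentially large random tables and large constants, and we do not claim that training finds it. Its ELBO gap vanishes per token for fixed $\kappa$, but the boxes may still cover only a small part of the prior.

Requiring losslessness and bounded stretch at every string, with no exceptional set, leaves the least dimension between orders $n^{2/3}$ and $n/\log n$. We also leave open full-covariance proposals and edits that insert or delete tokens.

## A Proof of Theorem 1

We define a blurred code $W$ and establish three lemmas about it. Let $f(u)=\sin(\pi(u-1)/2)$ on $[1,3]$ and $f=0$ elsewhere. Then $f^2$ is a probability density with mean $2$, and $\int(f')^2=\pi^2/4$.

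Draw $\xi_1,\dots,\xi_m$ from $f^2$ and $\zeta_1,\dots,\zeta_d$ from $\mathcal N(0,1)$, independently of each other and of $(X,Z)$. For $s\ge0$, put

$$U_k=\log\gamma_k(X)+s\xi_k,\qquad R_j=\bar\sigma_je^{U_{g(j)}}=\sigma_j(X)e^{s\xi_{g(j)}},\qquad \widetilde Z_j=\mu_j(X)+R_j\zeta_j .$$

Let $W=(U,\widetilde Z)$. For $s>0$, denote its density given $X=x$ by $P_x$.

**Lemma 1.** *For every $s\ge0$, $H(X\mid W)\le H(X\mid Z)+d(2s+c_K)$.*

*Proof.* Let $r(z\mid W)$ be the product of the Gaussian densities $\mathcal N(\widetilde Z_j,R_j^2)$. Since $Z$ and $W$ are independent given $X$, nonnegativity of KL divergence gives

$$I(X;Z\mid W)\le\mathbb E\log\frac{q(Z\mid X)}{r(Z\mid W)}
=\sum_j\Big[\tfrac12\log2\pi-\mathsf h(K)+s\,\mathbb E\xi_{g(j)}+\tfrac12\mathbb E\big(\epsilon_je^{-s\xi_{g(j)}}-\zeta_j\big)^2\Big].$$

Each summand is at most $2s+c_K$. Finally, $H(X\mid W)\le H(X\mid Z)+I(X;Z\mid W)$. ∎

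**Lemma 2.** *Let $s=3\sqrt m\log\kappa+\frac12\log d$. If $\operatorname{str}(x,y)\le\kappa$, then $\big(\int\sqrt{P_xP_y}\big)^2\ge1/2$.*

*Proof.* For any shift $a$,

$$\int f(u)f(u-a)\,du=1-\tfrac12\|f-f(\cdot-a)\|_2^2\ge1-\pi^2a^2/8 .$$

By (1), $|\log\gamma_k(x)-\log\gamma_k(y)|\le\log\kappa$ for each $k$. The two laws of $U$ therefore have Hellinger affinity at least

$$1-\frac{\pi^2m\log^2\kappa}{8s^2}\ge1-\frac{\pi^2}{72}.$$

For $U$ in their common support, $R_j\ge\sigma_j(x)e^s$. Also $|\mu_j(x)-\mu_j(y)|\le\kappa\sigma_j(x)$. Given $U$, the two Gaussian laws of $\widetilde Z$ thus have affinity

$$\exp\Big(-\sum_j\frac{(\mu_j(x)-\mu_j(y))^2}{8R_j^2}\Big)\ge1-\frac{d\kappa^2e^{-2s}}8\ge\frac78 .$$

Hence $\int\sqrt{P_xP_y}\ge\frac78(1-\pi^2/72)>1/\sqrt2$. ∎

**Lemma 3.** *For $s>0$, $\ H(X\mid W)\ge n\,\mathbb E\big[\mathbb I[Y\ne X]\,\big(\int\sqrt{P_XP_Y}\big)^2\big]$.*

*Proof.* By the chain rule, $H(X\mid W)\ge\sum_iH(X_i\mid X_{-i},W)$. Fix $i$ and a value of $X_{-i}$. Let $w_a$ be the conditional probability of token $a$, let $P_a$ be the corresponding density of $W$, and put $\bar P=\sum_aw_aP_a$. Since $-\log u\ge1-u$, the conditional entropy of $X_i$ given $W$ is at least

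$$\sum_{a\ne a'}w_aw_{a'}\int\frac{P_aP_{a'}}{\bar P}\ \ge\ \sum_{a\ne a'}w_aw_{a'}\Big(\int\sqrt{P_aP_{a'}}\Big)^2,$$

where the last step is Cauchy–Schwarz. Average over $X_{-i}$ and sum over $i$. ∎

With $s$ as in Lemma 2, the three lemmas give

$$\tfrac n2\,\mathbb P\big(Y\ne X,\ \operatorname{str}(X,Y)\le\kappa\big)\le H(X\mid W)\le\mathcal R+d(2s+c_K),$$

which is (2). ∎

## B Proof of Theorem 2

We build a random encoder and show that some realization works. Put $\nu=(n/\ell)^{1/3}$ and $b=n\log_2v$. Implied constants depend only on $v$ and $K$. By the choice of $C$, we may assume that $\nu$, and hence $n$, is sufficiently large. Note that $\ell\nu\ge n^{1/3}$.

### B.1 Random partitions

Fix $0<\beta\le1$ and draw independent standard Gumbel variables $G_c$ for $c\in V^n$. At a string $x$, give $c$ the score $G_c-\beta\operatorname{dist}(x,c)$. Let the *center* $c(x)$ be the maximizer, and let the *margin* $M(x)$ be the difference between the two highest scores. Almost surely there are no ties.

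**Lemma 4.**

*(i) If $y$ is an edit of $x$, then $|M(x)-M(y)|\le2\beta$. If also $c(x)\ne c(y)$, both margins are at most $2\beta$.*

*(ii) $\mathbb P(M(x)\ge u)\ge e^{-u}$ for $u\ge0$.*

*(iii) For all $x,y$, $\ \mathbb P(c(x)=c(y))\le\exp\big(-\beta^2\operatorname{dist}(x,y)/(8v)\big)$.*

*Proof.* An edit changes every score by at most $\beta$, which gives (i).

By the Gumbel-max identity, $c(x)$ has the product law $w_x(c)\propto e^{-\beta\operatorname{dist}(x,c)}$. Apply the same identity after lowering the score of $c$ by $u$. It shows that $c$ wins by at least $u$ with probability

$$\frac{w_x(c)e^{-u}}{w_x(c)e^{-u}+1-w_x(c)}\ge w_x(c)e^{-u}.$$

Summing over $c$ gives (ii).

The probability in (iii) is at most $\sum_c\min\{w_x(c),w_y(c)\}\le\sum_c\sqrt{w_x(c)w_y(c)}$. The last sum factorizes over positions. A position where $x$ and $y$ agree contributes $1$. Any other position contributes

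$$1-\frac{(1-e^{-\beta/2})^2}{1+(v-1)e^{-\beta}}\le1-\frac{\beta^2}{8v},$$

because $1-e^{-\beta/2}\ge3\beta/8$. ∎

### B.2 Scales and depths

For a power of two $D$, set

$$h=16b/D,\qquad\beta=8\sqrt{vh/n},\qquad\lambda=32\beta h .$$

Then $\lambda\asymp n/D^{3/2}$. Choose the least $D$ for which $\lambda\le\ell/10$, and define

$$D_k=D2^{-k},\qquad h_k=h2^{-k},\qquad\beta_k=\beta2^k,\qquad r_k=n8^{-k}.$$

Let $k_*$ be the largest $k$ with $h_k\ge32\ell$, and put $r_*=r_{k_*+1}$. These choices give

$$D\asymp\nu^2,\qquad h\asymp\ell\nu,\qquad2^{k_*}\asymp\nu,\qquad D_{k_*}\asymp\nu,\qquad r_*\asymp\ell.\tag{4}$$

For $0\le k\le k_*$, the number $D_k$ is an integer, and

$$\beta_k=\frac{\lambda}{32h_k}\le\frac1{32},\qquad\frac{\beta_k^2r_{k+1}}{8v}=h_k,\qquad D_kh_k=16b\,4^{-k}.\tag{5}$$

Let $N(r)$ be the size of a Hamming ball of radius $r$. The bound $N(r)\le(evn/r)^r$ gives, for all $k\ge0$,

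$$\log_2N(r_k)\le3b(k+1)8^{-k}\le3b\,4^{-k}.\tag{6}$$

For each $0\le k\le k_*$, draw a group $J_k$ of $D_k$ partitions with parameter $\beta_k$, all independently. There are fewer than $2D$ partitions in total. For $j\in J_k$, with center $c_j$ and margin $M_j$, define the *available depth* and its group total by

$$a_j(x)=h_k\min\{1,(16M_j(x)-1)_+\},\qquad S_k(x)=\sum_{j\in J_k}a_j(x).$$

By Lemma 4(i), an edit changes $a_j$ by at most $\lambda$. If the edit changes $c_j$, then $a_j=0$ at both strings. Call $x$ *regular* if $S_k(x)\ge D_kh_k/2$ for every $k$.

Next we decide how many bits a string may use. Define a smoothed code length and a budget by

$$L(x)=\min\Big\{b,\ \min_y\Big[\log_2\frac1{p(y)}+\operatorname{dist}(x,y)\log_2(nv)\Big]\Big\},\qquad\Lambda(x)=L(x)+25\ell D .$$

Then $0\le L(x)\le\log_2(1/p(x))$, an edit changes $L$ by at most $\log_2(nv)$, and

$$\sum_x2^{-L(x)}\le1+\Big(1+\frac{v-1}{nv}\Big)^n<4.\tag{7}$$

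A regular string spends its budget on the groups in the order $k_*,k_*-1,\dots,0$. Writing $\operatorname{clip}$ for projection onto $[0,1]$, set, for $j\in J_k$,

$$\theta_k(x)=\operatorname{clip}\frac{\Lambda(x)-\sum_{k'>k}S_{k'}(x)}{S_k(x)},\qquad t_j(x)=\theta_k(x)a_j(x),\qquad T_j(x)=\lfloor t_j(x)\rfloor .$$

Since $\ell D=O(n/\nu)$, we have $\Lambda(x)\le2b<S_0(x)$. The whole budget is therefore spent:

$$\sum_jt_j(x)=\Lambda(x).\tag{8}$$

If $\theta_k(x)<1$, all of it is spent on the groups $k'\ge k$.

### B.3 Boxes of regular strings

We give each regular string a box $A_x$ with three kinds of coordinates, all inside $[-1,1]$.

1. **Address coordinates.** For every partition $j$ and every possible center, draw an independent infinite sequence of fair bits. The interval of $x$ is the dyadic subinterval of $[-1,1]$ specified by the first $T_j(x)$ bits attached to $(j,c_j(x))$. Its half-width is $2^{-T_j(x)}$.
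2. **Depth coordinates.** For every partition $j$, the interval of $x$ has half-width $\sigma_0=1/(\kappa h)$ and center $\sigma_0(\kappa-1)T_j(x)/\ell$.
3. **Color coordinates.** Greedily color $V^n$ with $N(r_*)$ colors so that distinct strings within distance $r_*$ have different colors. Write the color in base $2^\ell$. Each digit selects one of $2^\ell$ equal subintervals in its own coordinate. By (4) and (6), this takes $O(\nu)$ coordinates.

**Lemma 5.** *If $x$ and its edit $y$ are regular, the boxes $A_x$ and $A_y$ have stretch at most $\kappa$.*

*Proof.* Between $x$ and $y$, the numerator defining $\theta_k$ changes by at most $\log_2(nv)+\lambda D_k$, and the denominator by at most $\lambda D_k$. Both denominators are at least $D_kh_k/2$. Wherever $P/S$ is not clipped, its two partial derivatives have absolute value at most $1/S$. Hence, for $j\in J_k$,

$$|t_j(x)-t_j(y)|\le\lambda+h_k\,\frac{\log_2(nv)+2\lambda D_k}{D_kh_k/2}=5\lambda+\frac{2\log_2(nv)}{D_k}\le\ell .$$

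The last step uses $\lambda\le\ell/10$ and $\ell D_k=\Omega(n^{1/3})$. As $\ell$ is an integer, $|T_j(x)-T_j(y)|\le\ell$.

If $c_j(x)\ne c_j(y)$, both address intervals equal $[-1,1]$. Otherwise they are nested with length ratio at most $2^\ell$, so their stretch is at most $2^{\ell+1}-1=\kappa$. The depth intervals have stretch at most $(\kappa-1)+1$. Any two color intervals have stretch at most $2(2^\ell-1)+1=\kappa$. ∎

Call $x$ *blocked* if it is regular and some regular $y$ with $\operatorname{dist}(x,y)>r_*$ satisfies $\kappa A_x\cap\kappa A_y\ne\emptyset$.

**Lemma 6.** *Every fixed $x$ is blocked with probability at most $(k_*+5)2^{-\ell D_{k_*}}$.*

*Proof.* Fix $y$ with $r_{k+1}<\operatorname{dist}(x,y)\le r_k$, where $0\le k\le k_*$. Let $F$ be the event that $x$ and $y$ are regular and $|T_j(x)-T_j(y)|\le3\ell$ for all $j$. It depends only on the partitions. If $y$ blocks $x$, their dilated depth intervals meet, so

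$$|T_j(x)-T_j(y)|\le\frac{2\kappa\ell}{\kappa-1}\le3\ell,$$

and $F$ holds.

Condition on partitions for which $F$ holds. If $c_j(x)\ne c_j(y)$, the address of $x$ in coordinate $j$ is uniform among $2^{T_j(x)}$ values and independent of the address of $y$. At most $\kappa(1+2^{3\ell})+1\le2^{4\ell+2}$ of these values make the dilated intervals meet. They therefore meet with probability at most $2^{7\ell-t_j(x)}$. Since $t_j(x)\le h_{k'}$ for $j\in J_{k'}$, the following bound holds whether or not the centers agree:

$$\mathbb P(\text{dilated address intervals } j\text{ meet}\mid\text{partitions})\le2^{7\ell-t_j(x)}Q_j,\qquad Q_j=1+2^{h_{k'}}\,\mathbb I[c_j(x)=c_j(y)].$$

Addresses in different coordinates are independent. Without conditioning, the $Q_j$ are also independent. For $k'\ge k$, Lemma 4(iii) and (5) give $\mathbb EQ_j\le1+2^{h_{k'}}e^{-h_{k'}}\le2$. Thus, for every fixed $J\subseteq\bigcup_{k'\ge k}J_{k'}$ and every number $t$,

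$$\mathbb P\Big(y\text{ blocks }x,\ \sum_{j\in J}t_j(x)\ge t\Big)\le2^{7\ell|J|-t}\,\mathbb E\prod_{j\in J}Q_j\le2^{8\ell|J|-t}.\tag{9}$$

We split the blocking event into two cases.

*Case $\theta_k(x)=1$.* Apply (9) with $J=J_k$ and $t=D_kh_k/2$. As $h_k\ge32\ell$, the bound is at most $2^{-D_kh_k/4}$. By (5) and (6), there are at most $2^{3D_kh_k/16}$ strings $y$ at this scale. Their total contribution is at most $2^{-D_kh_k/16}\le2^{-\ell D_{k_*}}$. There are $k_*+1$ scales.

*Case $\theta_k(x)<1$.* Apply (9) with $J=\bigcup_{k'\ge k}J_{k'}$ and $t=\Lambda(x)$. The bound is at most $2^{16\ell D-\Lambda(x)}=2^{-L(x)-9\ell D}$. By (8), the event $F$ is possible only if

$$L(y)\le L(x)+2D(3\ell+1)\le L(x)+8\ell D .$$

By (7), at most $4\cdot2^{L(x)+8\ell D}$ strings satisfy this inequality. Their total contribution, over all scales, is at most $4\cdot2^{-\ell D}$.

Adding the two cases proves the lemma. ∎

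Call a string *accepted* if it is regular and not blocked.

**Lemma 7.** *For some realization of the partitions and addresses, the strings $x$ such that $x$ and all its edits are accepted have $p$-probability at least $1-e^{-\Omega(\nu)}$.*

*Proof.* Fix $x$. By Lemma 4(ii), $M_j(x)\ge1/4$ with probability greater than $3/4$. By Hoeffding's inequality, this holds for at least half of $J_k$, except with probability $e^{-D_k/8}$. For each such $j$, the margin is at least $1/8$ at $x$ and at all its edits, so $a_j=h_k$ at all these strings. If this happens in every group, all these strings are regular.

There are at most $nv$ such strings. By Lemma 6, the probability that one of them is not accepted is at most

$$(k_*+1)e^{-D_{k_*}/8}+nv(k_*+5)2^{-\ell D_{k_*}}=e^{-\Omega(\nu)},$$

where we used (4) and $\ell\nu\ge n^{1/3}$. Averaging over $x\sim p$ gives the required realization. ∎

### B.4 Encoder, decoder and ELBO

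Fix this realization and add one *flag* coordinate. An accepted string receives

$$B_x=A_x\times\Big[-\tfrac12-\tfrac1{4\kappa},\,-\tfrac12+\tfrac1{4\kappa}\Big].$$

Every other string receives $[-1,1]$ in the old coordinates and a flag interval of length $2^{-\lceil L(x)\rceil}/4$ inside $[0,1]$. By (7), these intervals can be chosen with disjoint interiors. The dimension is $d=2\sum_kD_k+O(\nu)\asymp\nu^2$.

All boxes have disjoint interiors. Two accepted strings within distance $r_*$ have different colors. Two accepted strings farther apart have disjoint dilations. Every remaining pair is separated by the flag.

Define the decoder as follows. If $z$ is in the interior of $B_y$, output $y$. Otherwise output the first accepted $y$, in a fixed order, with $z\in\kappa B_y$. If there is none, output a fixed string. This decoder is lossless.

Property (a) follows from Lemmas 5 and 7. For (b), let $x$ be accepted and $z\in\kappa B_x$. The flag of $z$ is negative, so the output is an accepted string $y$ with $z\in\kappa B_y$. Since $x$ is not blocked, $\operatorname{dist}(x,y)\le r_*=O(\ell)$.

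On $[-1,1]^d$, both priors satisfy $-\log p(z)\le d(1+\frac12\log2\pi)$. Therefore

$$\mathcal{KL}\big(q(z\mid x)\,\|\,p(z)\big)\le\sum_{j=1}^d\log\frac1{\sigma_j(x)}+c_Kd .$$

For an accepted string, the address coordinates contribute at most $\Lambda(x)\log2$ to the sum. Each other coordinate contributes $O(\log(n\kappa))$. For any other string, the sum is at most $(L(x)+4)\log2$. In both cases,

$$\sum_{j=1}^d\log\frac1{\sigma_j(x)}\le\log\frac1{p(x)}+O\big(d\log(n\kappa)\big).\tag{10}$$

Averaging over $x$ proves (3).

It remains to treat Gaussian proposals. Apply Lemma 1 to the lossless encoder with $s=0$, $m=d$ and $\gamma_j=\sigma_j$. Then $\widetilde Z$ is exactly the Gaussian code, and $H(X\mid\sigma(X),\widetilde Z)\le c_Kd$. The vector $\sigma(X)$ takes at most $(h+1)^{2D}+b+2$ values. Hence

$$H(X\mid\widetilde Z)\le H(\sigma(X))+c_Kd=O(d\log n),$$

and the Bayes decoder attains this reconstruction loss. Since $|\mu_j|+\sigma_j\le1$, the Gaussian KL term in coordinate $j$ is at most $\log(1/\sigma_j)$. So (10) again gives (3). Property (a) depends only on $\mu$ and $\sigma$ and is unchanged. ∎

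## C Proof of Corollary 1

For a $\kappa$-local model with $\mathcal R\le\alpha n/8$, the left side of (2) is at least $\alpha/2$. Hence

$$d\big(6\sqrt m\log\kappa+\log d+c_K\big)\ge\alpha n/8 .$$

With $m\le d$ and $\kappa\ge3$, this gives $d=\Omega((n/\log\kappa)^{2/3})$. With $m=1$, it gives $d=\Omega(n/\log(n\kappa))$.

For the first upper bound, apply Theorem 2 with the largest $\ell$ such that $2^{\ell+1}-1\le\kappa$. If $c$ is small enough, the exceptional probability is at most $\alpha/2$, and in the Gaussian case $\mathcal R\le\alpha n/8$.

For constant bandwidths, we compare two lossless codes.

- Enumerate $V^n$ and write the index in base $2^\ell$, as in the color coordinates. This gives stretch at most $\kappa$ in dimension $\lceil b/\ell\rceil$.
- For fixed $v$, there are $O(n/\log n)$ strings $u_j\in V^n$ such that the distances $\operatorname{dist}(x,u_j)$ determine every $x\in V^n$ (Chvátal, 1983). Let each distance select the corresponding one of $n+1$ consecutive equal subintervals of $[-1,1]$. An edit moves each interval by at most one place, so its stretch is at most $3$.

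The smaller of the two dimensions is $O(n/\log(n\kappa))$. With Gaussian proposals, Lemma 1 with $s=0$ gives $\mathcal R=O(d)\le\alpha n/8$ for the Bayes decoder. ∎
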